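# The Normalization Burden of Diffusion Networks: Why Noise Prediction Needs One More Coordinate Than the Patch

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing denoising-error floors for narrow diffusion Transformers count missing linear directions, and they vanish once the model width $d_h$ reaches the patch dimension $d_p$. Yet noise predictors trained at $d_h=d_p$ can still fail badly. We identify a further obstruction: the final normalization confines every predicted patch to the surface of an ellipsoid. With RMSNorm and $d_h=d_p$, this forces a denoising error of at least $\frac29\sigma^2$ per patch at noise level $\sigma$, for every data distribution, output matrix and backbone. The optimal constant is at most $1-2/\pi$, and one more hidden coordinate removes the floor. For wide, well-conditioned output layers we determine the constant asymptotically; it ranges from $1/2$ to $1$. The obstruction also affects generation. A deterministic sampler started at sufficiently high noise keeps all $M$ patches bounded with constant probability only if the noise-recovery error per patch is at least $(1-o(1))\log M$, and the coefficient $1$ is sharp. In published ImageNet results, the high-noise penalty at $d_h=d_p$ is between $0.85\sigma^2$ and $0.96\sigma^2$ per patch, across two resolutions and three noise levels.

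## 1 Introduction

Why should a noise predictor fail when it is exactly as wide as its patch? Kang et al. (2026) show that an input embedding of rank $r<d$ costs a noise predictor $\sigma^2(d-r)$ in denoising error. Their width experiments remove this bottleneck, but the model with $d_h=d_p=768$ still has FID $404$, against $93$ at width $896$. On ImageNet128, the model with $d_h=d_p$ has a high-noise error of $1.957$ per coordinate. Pixels lie in $[-1,1]$, so outputting the zero image would do better.

Earlier theory does not cover this case. Input-rank floors (Kang et al., 2026; Kim, 2026) and output-rank floors (Zheng et al., 2025) are zero at $d_h=d_p$. The spectral width theorem of Kang et al. gives the error of the best affine denoiser there, which is bounded at all noise levels. Appendix B discusses these results and the relevant Gaussian geometry.

We examine the normalization that precedes the output projection. It fixes the length of each token, so at equal width the prediction lies on a hypersurface, although the noise does not. We call the resulting cost the *normalization burden*. Dimension counting does not determine this cost, because a curved hypersurface can pass close to most of a Gaussian's mass. We obtain three results.

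1. **Normalization imposes a floor that grows quadratically with noise, and one extra coordinate removes it.** Theorem 1 and Corollary 2 show that it costs between $2/9$ and $1-2/\pi$ of one noise coordinate per patch. The least width at which a noise predictor can approach the Bayes risk at every noise level is $d_p+1$ with RMSNorm and $d_p+2$ with LayerNorm.

2. **The shape and offset of the output layer determine the size of the floor.** After tuning one scalar gain, every invertible output layer loses at most one coordinate. Theorem 3 gives a formula for the loss with an explicit error bound. The published high-noise gaps have the predicted scale (Section 4).

3. **At equal width, accurate denoising conflicts with stable sampling.** A low loss requires the ellipsoid to pass through the bulk of the noise, while sampling requires it to enclose the noise. Theorem 4 gives the sharp exponent of this trade-off, for any number of sampling steps. Theorem 5 removes the conflict with one more coordinate.

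## 2 Problem setup

Let $X_1\in\mathbb R^d$ be a clean image with finite second moment. Let $Y_\sigma=X_1+\sigma\varepsilon$, where $\varepsilon\sim\mathcal N(0,I_d)$ is independent of $X_1$. The image consists of $M$ disjoint patches of dimension $d_p$, and a subscript $m$ selects a patch. A noise predictor $f_\sigma$ gives the clean estimate $Y_\sigma-\sigma f_\sigma(Y_\sigma)$. Its risk per patch is
$$
\mathcal R_\sigma=\mathbb E\|\varepsilon_m-[f_\sigma(Y_\sigma)]_m\|^2,
$$
where the expectation includes a uniform choice of $m$. The Bayes predictor is $f^*_\sigma(y)=\mathbb E[\varepsilon\mid Y_\sigma=y]$. Its risk satisfies $\mathcal R^*_\sigma\le\mathbb E\|X_{1,m}\|^2/\sigma^2$, by comparison with the predictor $y/\sigma$.

DiT (Peebles and Xie, 2023) and JiT (Li and He, 2025) end with a normalization, a time-dependent scale and shift, and a linear projection. Collecting the affine maps gives
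$$
[f_\sigma(y)]_m=W_\sigma u_{\sigma,m}(y)+b_\sigma,\qquad u_{\sigma,m}(y)\in\mathbb R^k,\quad \|u_{\sigma,m}(y)\|=1. \tag{1}
$$
Here $k=d_h$ for RMSNorm. For LayerNorm, which also subtracts the mean, $k=d_h-1$. We call $(W_\sigma,b_\sigma)$ the *head*. It is shared across patches and does not depend on $y$. Any class label is held fixed. The *backbone* $u_{\sigma,m}$ is an arbitrary measurable function of the whole noisy image.

The possible outputs of a head, and their convex hull, are
$$
\mathcal E(W,b)=\{Wu+b:\|u\|=1\},\qquad K(W,b)=\{Wu+b:\|u\|\le1\}.
$$
For a standard Gaussian vector $G$ in the output space, define
$$
D(W,b)=\mathbb E\operatorname{dist}^2\big(G,\mathcal E(W,b)\big),\qquad
\kappa_k=\inf\{D(W,b):W\in\mathbb R^{k\times k}\text{ invertible},\ b\in\mathbb R^k\}.
$$

Implementations add a small stabilizer $\eta$ to the token's mean square before dividing by its square root. If that mean square is at least $\tau^2$, setting $\eta=0$ moves an output $f$ by at most $\frac{\eta}{2\tau^2}\|f-b\|$. Our lower bounds on $\sqrt{\mathcal R_\sigma}$ then change by at most the $L^2$ norm of this quantity. They do not constrain a network that shrinks its final tokens to the scale of the stabilizer.

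We ask how much error (1) forces, how this error depends on the head, and what it implies for sampling.

## 3 Theory

### 3.1 Final normalization imposes a denoising-error floor at full width

> *At $k=d_p$, no output layer or backbone avoids losing a fixed fraction of one noise coordinate. At $k=d_p+1$, the loss can be made arbitrarily small.*

Two examples indicate the scale. A sphere of radius $\mathbb E\|G\|$ transmits the direction of the noise and loses its length. Its error is $\operatorname{Var}\|G\|$, which tends to $1/2$ in high dimension.

An ellipsoid with one short axis and very long remaining axes approaches two parallel hyperplanes. It transmits $d_p-1$ coordinates and the sign of the last one. Its best error is $1-2/\pi\approx0.363$, the distortion of a one-bit Gaussian quantizer. No head does much better.

**Theorem 1 (Optimal noise recovery under final normalization).** *For every $k\ge1$,*
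$$
\tfrac29<\kappa_k\le1-\tfrac2\pi .
$$
*If $k\le d_p$, every predictor of the form (1) has $\mathcal R_\sigma\ge d_p-k+\kappa_k$ at every noise level, and*
$$
\inf\mathcal R_\sigma=d_p-k+\kappa_k+O(\sigma^{-1}),\qquad\sigma\to\infty .
$$
*If $k>d_p$, then $\inf\mathcal R_\sigma=\mathcal R_\sigma^*$ at every noise level. Both infima are over all heads and backbones.*

The lower bound does not depend on the norm or condition number of $W$. It extends to other prediction targets and to output preconditioning through the common form used by Kang et al. (2026, Corollary 4).

**Corollary 2 (Denoising risk under output preconditioning).** *Let $\widehat X_1=\tilde c_{\rm skip}Y_\sigma+\tilde c_{\rm out}f_\sigma(Y_\sigma)$, with deterministic coefficients and $f_\sigma$ of the form (1). If $k\le d_p$, then for every patch,*
$$
\mathbb E\|\widehat X_{1,m}-X_{1,m}\|^2\ge\tilde c_{\rm skip}^2\,\sigma^2\,(d_p-k+\kappa_k).
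$$

Noise prediction has $\tilde c_{\rm skip}=1$. At $d_h=d_p$, its error per patch therefore exceeds $\frac29\sigma^2$ with RMSNorm and $\frac{11}9\sigma^2$ with LayerNorm. Image prediction and exact preconditioning have $\tilde c_{\rm skip}=0$ and avoid this floor.

### 3.2 The geometry of the head determines the size of the floor

> *A wide, well-conditioned head loses half a coordinate when it is centered. The loss rises to a whole coordinate as its center moves away from the origin.*

Training need not find the best ellipsoid, so we also consider a given head. As $\sigma\to\infty$, its best attainable risk tends to $D(W,b)$ (Appendix A.2). For $k=d_p$ and invertible $W$, set
$$
Q=\frac{(WW^\top)^{-1}}{\|(WW^\top)^{-1}\|_{\rm op}},\qquad
S^2=\operatorname{tr}Q^2+\|Qb\|^2,\qquad
\nu^2=\frac{\|Qb\|^2}{S^2}. \tag{2}
$$
These quantities do not change when $W$ is multiplied by a positive scalar. We have $S\ge1$ and $S^2\ge d_p/\operatorname{cond}(W)^4$.

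**Theorem 3 (Floor of a given head).** *Let $k=d_p$, let $W$ be invertible, and put $D_*=\inf_{\alpha>0}D(\alpha W,b)$. Then $2/9<D_*\le1$, and*
$$
\left|\sqrt{D_*}-\sqrt{\frac{1+\nu^2}{2}}\right|\le\frac2S .
$$

In particular, the best floor among heads of bounded condition number tends to $1/2$ as $d_p\to\infty$.

When $\nu$ is close to $1$, the noise meets a nearly flat part of a large ellipsoid. A backbone can realize this by placing a large constant in one hidden coordinate. Normalization is then almost linear in the other coordinates, and the reserved coordinate carries no noise.

### 3.3 Accurate denoising at full width destabilizes sampling

> *Deterministic sampling can cancel only initial noise that lies inside the output ellipsoid. Making the ellipsoid miss a fraction $\delta$ of the noise costs about $\log(1/\delta)$ in risk.*

Fix a terminal noise level $\sigma_*>0$ and a grid $\sigma_0>\dots>\sigma_J=\sigma_*$. The DDIM sampler (Song et al., 2021) is
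$$
Y^{(0)}=\sigma_0G,\qquad Y^{(j+1)}=Y^{(j)}-(\sigma_j-\sigma_{j+1})f_{\sigma_j}(Y^{(j)}), \tag{3}
$$
where $G\sim\mathcal N(0,I_d)$. Its target is the law of $Y_{\sigma_*}$.

**Assumption 1 (The head has a high-noise limit).** *The head $(W_\sigma,b_\sigma)$ is bounded on $[\sigma_*,\infty)$ and converges to some $(W,b)$ as $\sigma\to\infty$.*

This holds whenever the final modulation is continuous in the flow-matching time $t=1/(1+\sigma)$ on $[0,1]$. We assume no regularity of the backbone.

**Theorem 4 (Trade-off between denoising and sampling).** *Let $k\le d_p$ and suppose Assumption 1 holds. Put $\delta=\mathbb P(G_m\notin K(W,b))$ and $R=\liminf_{\sigma\to\infty}\mathcal R_\sigma$.*

*(a) Along any sequence of grids with $\sigma_0\to\infty$,*
$$
\|Y^{(J)}_m\|\ge\sigma_0\big[\operatorname{dist}(G_m,K(W,b))-o(1)\big],
$$
*where the $o(1)$ term is deterministic. Consequently,*
$$
\liminf\operatorname{TV}(Y^{(J)},Y_{\sigma_*})\ge1-(1-\delta)^M .
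$$

*(b) In every dimension, $\delta\ge\frac1{60}\exp(-R-24\sqrt R)$.*

*(c) If, for all large $\sigma$, $W_\sigma$ minimizes $\mathcal R_\sigma$ with the backbone and bias held fixed, then $\delta\ge1/60$.*

*(d) The coefficient of $R$ in (b) is sharp. For each $R_0>1/2$, there are networks with $k=d_p\to\infty$, $R\to R_0$ and $\limsup\delta\le e^{1/2-R_0}$. On grids with $\sigma_j\le2\sigma_{j+1}$, they keep every patch with $G_m\in K(W,b)$ bounded.*

To keep a whole image bounded with probability $1/2$, one needs $\delta\le(\log2)/M$. By (b), this requires
$$
R\ge\log M-O(\sqrt{\log M}),
$$
whereas the optimal high-noise risk at $k=d_p$ is below $0.37$.

The constants in (b) are useful only asymptotically. Part (c) gives a concrete bound for an idealized output layer that is least-squares optimal at each high noise level. With $M=256$, more than $98\%$ of its samples contain a diverging patch, however many steps are taken.

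One additional coordinate lets the backbone reach the interior of the ellipsoid. The ellipsoid can then be enlarged without increasing the risk.

**Theorem 5 (One extra coordinate suffices for both tasks).** *Let $k>d_p$, and suppose $\|X_{1,m}\|\le B$ almost surely for every $m$. For each $a>0$, some predictor of the form (1) satisfies Assumption 1 and has $\mathcal R_\sigma\le\mathcal R_\sigma^*+2e^{-a^2/2}$ at every noise level. On every grid, its trajectory (3) equals that of the Bayes predictor with probability at least $1-Me^{-a^2/2}$.*

## 4 Comparison with published experiments

We reanalyze Tables 4 and 5 of Kang et al. (2026) and train no new models. Their JiT networks use RMSNorm, so $k=d_h$. We compare the noise predictor at $d_h=d_p$ with the next wider one, and express the gap in noise coordinates per patch:
$$
\Delta=\frac{d_p}{\sigma^2}\big(\mathrm{MSE}_{d_h=d_p}-\mathrm{MSE}_{\text{next width}}\big).
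$$
Here MSE is the clean-image error per coordinate.

| Data and widths | $\sigma$ | MSE at $d_h=d_p$ | MSE at next width | $\Delta$ |
|---|---|---|---|---|
| ImageNet256, $768\to896$ | 19 | 0.54859 | 0.12220 | 0.91 |
| | 9 | 0.16399 | 0.07482 | 0.85 |
| | 4 | 0.06246 | 0.04363 | 0.90 |
| ImageNet128, $192\to256$ | 19 | 1.957 | 0.15822 | 0.96 |
| | 9 | 0.48142 | 0.10029 | 0.90 |
| | 4 | 0.12913 | 0.05814 | 0.85 |

**The high-noise gap is slightly less than one coordinate per patch.** The six raw gaps span a factor of about $95$. After rescaling, all lie between $0.85$ and $0.96$. This is within the range of Theorem 3, near the value for a strongly off-center head.

**One measured loss is provably unattainable at equal width.** For $d_p=192$ and $\sigma=19$, Corollary 2 gives a per-coordinate floor above $0.41$. No width-$192$ noise predictor of the form (1) can match the $0.158$ measured at width $256$.

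**The comparison does not establish the cause.** It uses the wider model as a proxy for all other errors, and it is specific to high noise. At $\sigma=1$, $\Delta$ is $2.78$ and $1.46$, which suggests that other benefits of width matter there. A direct test would remove the final normalization at $d_h=d_p$, or add a single hidden coordinate.

## 5 Conclusion

Final normalization raises the width threshold for noise prediction by one coordinate with RMSNorm and by two with LayerNorm. We have not determined $\kappa_k$ exactly. We conjecture that it equals $1-2/\pi$ for all $k$, so that the best possible head replaces one coordinate by its sign.

Our constructions use unrestricted backbones and do not show that training finds them. The sampling theorem concerns unguided DDIM as the initial noise grows. It does not cover stochastic samplers or the clamped Heun sampler behind the quoted FID values. Its sharpness statement concerns bounded samples, which need not have the correct distribution.

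## A Proofs

We use Gaussian integration by parts and the Gaussian Poincaré inequality $\operatorname{Var}F(G)\le\mathbb E\|\nabla F(G)\|^2$. We also use the concentration bound $\mathbb P(\|G\|>\sqrt{\ell}+a)\le e^{-a^2/2}$ for $G\sim\mathcal N(0,I_\ell)$.

### A.1 Gaussian distance to an ellipsoid

Fix an invertible $W\in\mathbb R^{k\times k}$ and $b\in\mathbb R^k$, with $Q,S,\nu$ as in (2). Translate by $-b$, rotate, and reflect coordinates. We may then assume that
$$
\mathcal E=\{y:y^\top Qy=c\},\qquad Q=\operatorname{diag}(q_i),\qquad 1=q_1\ge\dots\ge q_k>0,\qquad c>0,
$$
and that the Gaussian vector is $x\sim\mathcal N(\mu,I_k)$ with every $\mu_i\ge0$. In these coordinates, $\|Q\mu\|^2=\nu^2S^2$ and $\mathbb E\|Qx\|^2=S^2$.

Let $s(x)$ be the signed distance to $\mathcal E$, positive outside. It is $1$-Lipschitz, and $D(W,b)=\mathbb Es^2$. The first lemma compares its gradient with the explicit vector $Qx$. The errors depend only on $s$, however elongated the ellipsoid is.

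**Lemma 1 (Normal at the nearest point).** *For almost every $x$, the vector $n=\nabla s(x)$ has unit length, and $T=\langle n,Qx\rangle$ satisfies*
$$
0\le\|Qx\|-T\le\frac{|s|}4,\qquad\|Qx-Tn\|\le\frac{|s|}2 .
$$

*Proof.* For $\lambda>-1$, consider the strictly convex function
$$
y\mapsto\|x-y\|^2+\lambda(y^\top Qy-c).
$$
It equals $\|x-y\|^2$ on $\mathcal E$. Its unconstrained minimizer is $y_\lambda=(I+\lambda Q)^{-1}x$. Evaluating the minimum gives
$$
s(x)^2\ge\sum_i\frac{\lambda q_i}{1+\lambda q_i}x_i^2-\lambda c\qquad\text{for all }x\text{ and all }\lambda>-1. \tag{4}
$$

If $x_1\ne0$, then $y_\lambda^\top Qy_\lambda$ decreases continuously from $\infty$ to $0$ as $\lambda$ ranges over $(-1,\infty)$. Exactly one $\lambda$ therefore puts $y=y_\lambda$ on $\mathcal E$. This $y$ is the unique nearest point, and (4) is an equality for this $\lambda$. The sign of $\lambda$ is the sign of $s(x)$.

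Put $\rho=\|Qy\|$ and $n=Qy/\rho$, the outward unit normal at $y$. Since $x-y=\lambda Qy$, we have $s=\lambda\rho$ and $x=y+sn$. Wherever $s$ is differentiable off $\mathcal E$, its gradient is $n$. Multiplying $x=y+sn$ by $Q$ gives
$$
(Qx)_i=\rho_in_i,\qquad \rho_i:=\rho+sq_i=\rho(1+\lambda q_i)>0 .
$$

Regard the $\rho_i$ as the values of a random variable with probabilities $n_i^2$. Its mean is $T$, its second moment is $\|Qx\|^2$, and its variance is $\|Qx-Tn\|^2$. Its range has length at most $|s|$, so its variance is at most $s^2/4$. This proves the second inequality.

For the first, let $\underline\rho=\min_i\rho_i>0$. Since $0\le\rho_i-\underline\rho\le|s|$, Minkowski's inequality and the arithmetic–geometric mean inequality give
$$
T\le\|Qx\|\le\underline\rho+\sqrt{|s|(T-\underline\rho)}\le T+|s|/4 .\qquad\square
$$

**Lemma 2 (Dimension-free distance bound).** *We have $\mathbb Es^2>2/9$.*

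*Proof.* We bound $\mathbb E\|Qx\|$ from both sides.

For the lower bound, let $g,g'$ be independent standard normal variables and put $h(v)=\mathbb E|g+v|$. On $[0,\infty)$, the derivative $h'(v)=\mathbb P(|g|\le v)$ is concave and vanishes at $0$. Hence $h'(v)/v$ is nonincreasing, and $z\mapsto h(\sqrt z)$ is concave. Jensen's inequality gives
$$
h(v)\ge\mathbb Eh(vg')=\sqrt{2/\pi}\,\sqrt{1+v^2}.
$$
By convexity of the norm,
$$
\mathbb E\|Qx\|\ge\Big(\sum_iq_i^2h(\mu_i)^2\Big)^{1/2}\ge\sqrt{2/\pi}\,S .
$$

For the upper bound, integration by parts gives
$$
\mathbb ET=\mathbb E\big[s\,(\langle x-\mu,Qx\rangle-\operatorname{tr}Q)\big].
$$
The second factor has second moment $2\operatorname{tr}Q^2+\|Q\mu\|^2\le2S^2$. Lemma 1 and Cauchy–Schwarz now give
$$
\mathbb E\|Qx\|\le\big(\sqrt2\,S+\tfrac14\big)\sqrt{\mathbb Es^2}.
$$
Since $S\ge1$, the two bounds imply
$$
\mathbb Es^2\ge\frac{2/\pi}{(\sqrt2+1/4)^2}=0.2298\ldots>\frac29 .\qquad\square
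$$

**Lemma 3 (Exceeding the mean).** *Let $Z=\sum_iq_iz_i^2$, where the $z_i$ are independent nondegenerate Gaussian variables. Then $\mathbb P(Z>\mathbb EZ)\ge1/60$.*

*Proof.* Write $V=Z-\mathbb EZ=\sum_i[a_i(g_i^2-1)+2c_ig_i]$, with independent standard normal $g_i$. The $i$th term has variance $v_i=2a_i^2+4c_i^2$ and fourth cumulant $48a_i^4+192a_i^2c_i^2\le12v_i^2$. Cumulants add, so $\mathbb EV^4\le15(\mathbb EV^2)^2$.

Hölder's inequality gives $(\mathbb E|V|)^2\ge(\mathbb EV^2)^3/\mathbb EV^4\ge\mathbb EV^2/15$. Since $\mathbb EV_+=\mathbb E|V|/2$, Cauchy–Schwarz yields $\mathbb P(V>0)\ge(\mathbb EV_+)^2/\mathbb EV^2\ge1/60$. $\square$

**Lemma 4 (Mass outside an ellipsoid).** *With $D=\mathbb Es^2$,*
$$
\mathbb P(x^\top Qx>c)\ge\tfrac1{60}\exp(-D-24\sqrt D).
$$

*Proof.* We construct a Gaussian law that leaves the ellipsoid with probability at least $1/60$, and bound the cost of changing to that law by $D$.

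Let $\zeta_i=\sqrt{1+\mu_i^2}$, so that $\zeta_i^2=\mathbb Ex_i^2$. If $\zeta^\top Q\zeta\ge c$, Lemma 3 proves the claim. Otherwise $\zeta$ lies inside the ellipsoid, and its multiplier from the proof of Lemma 1 is some $\lambda\in(-1,0)$. Its nearest point on $\mathcal E$ has coordinates $y_i=(1+\theta_i)\zeta_i$, with $\theta_i>0$.

Take expectations in (4) with this fixed $\lambda$. The right side becomes its value at $\zeta$, which is $s(\zeta)^2$. Therefore
$$
\sum_i\theta_i^2\zeta_i^2=s(\zeta)^2\le D. \tag{5}
$$

We define a product Gaussian law $\mathbb P'$ with $\mathbb E'x_i^2=y_i^2$. Below, the $g_i$ are independent standard normal variables under $\mathbb P'$, and $L_i$ is the log-likelihood ratio of coordinate $i$ relative to $\mathcal N(\mu_i,1)$.

*If $\theta_i\le2$*, set $x_i=(1+\theta_i)(\mu_i+g_i)$. Then
$$
L_i=\big(\theta_i+\tfrac12\theta_i^2\big)g_i^2+(1+\theta_i)\theta_i\mu_ig_i+\tfrac12\theta_i^2\mu_i^2-\log(1+\theta_i).
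$$
The inequality $\theta-\log(1+\theta)\le\theta^2/2$ gives $\mathbb E'L_i\le\theta_i^2\zeta_i^2$. Also,
$$
\operatorname{Var}'L_i=2\theta_i^2(1+\theta_i/2)^2+(1+\theta_i)^2\theta_i^2\mu_i^2\le9\theta_i^2\zeta_i^2 .
$$

*If $\theta_i>2$*, set $x_i=\mu_i+h_i+g_i$, where $h_i>0$ solves $(\mu_i+h_i)^2+1=y_i^2$. Since $\mu_i\ge0$,
$$
h_i^2\le y_i^2-\zeta_i^2=\theta_i(2+\theta_i)\zeta_i^2\le2\theta_i^2\zeta_i^2 .
$$
Thus $L_i=h_ig_i+h_i^2/2$ satisfies the same mean and variance bounds.

By (5), $L=\sum_iL_i$ has $\mathbb E'L\le D$ and $\operatorname{Var}'L\le9D$. Let $A=\{x^\top Qx>c\}$. Since $\mathbb E'x^\top Qx=y^\top Qy=c$, Lemma 3 gives $\mathbb P'(A)\ge1/60$. By Cauchy–Schwarz,
$$
\mathbb E'[L\mid A]\le D+\sqrt{9D/\mathbb P'(A)}\le D+24\sqrt D .
$$
Jensen's inequality completes the proof:
$$
\mathbb P(A)=\mathbb P'(A)\,\mathbb E'[e^{-L}\mid A]\ge\tfrac1{60}\exp(-D-24\sqrt D).\qquad\square
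$$

### A.2 Denoising floors

**Proof of Theorem 1.** We first bound $\kappa_k$, and then relate it to the risk.

Lemma 2 gives $\kappa_k\ge0.229>2/9$. For the upper bound, put $r_0=\sqrt{2/\pi}$ and take the centered ellipsoid with semiaxes $(r_0,\Lambda,\dots,\Lambda)$. For $x=(x_1,x')$ with $x_1\neq0$ and $\|x'\|\le\Lambda$, its surface contains
$$
\big(\operatorname{sgn}(x_1)\,r_0\sqrt{1-\|x'\|^2/\Lambda^2},\ x'\big).
$$
Thus the upper limit of its distance from $x$, as $\Lambda\to\infty$, is at most $\big||x_1|-r_0\big|$. The distance is always at most $\|x\|+r_0$. The reverse Fatou lemma gives $\kappa_k\le\mathbb E(|g|-r_0)^2=1-2/\pi$.

Every backbone has $\mathcal R_\sigma\ge D(W_\sigma,b_\sigma)$, because $\varepsilon_m$ is standard Gaussian and the output lies in $\mathcal E(W_\sigma,b_\sigma)$. Conversely, fix a head and let the backbone output a measurable choice of the point of $\mathcal E(W,b)$ nearest to $Y_{\sigma,m}/\sigma$. Two applications of the triangle inequality give
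$$
\sqrt{\mathcal R_\sigma}\le\sqrt{D(W,b)}+\frac2\sigma\sqrt{\mathbb E\|X_{1,m}\|^2}. \tag{6}
$$

For $k\le d_p$, it remains to show that $\inf_{W,b}D(W,b)=d_p-k+\kappa_k$. Suppose $W$ has rank $k$. The output is constant in the $d_p-k$ directions orthogonal to its column space, and these contribute at least $d_p-k$. Within the column space, the contribution is at least $\kappa_k$. If the rank is smaller, the orthogonal directions alone contribute at least $d_p-k+1$. Placing nearly optimal ellipsoids in a $k$-dimensional coordinate subspace gives the matching upper bound. With (6), this proves the expansion.

Now let $k>d_p$, and take $W=\Lambda[I_{d_p}\ 0]$ and $b=0$. Every $v$ with $\|v\|\le\Lambda$ is an output, through
$$
u=\big(v/\Lambda,\ \sqrt{1-\|v\|^2/\Lambda^2},\ 0\big).
$$
The network can therefore output the projection of $[f_\sigma^*]_m$ onto this ball. Orthogonality of the conditional mean and conditional Jensen give
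$$
\mathcal R_\sigma-\mathcal R_\sigma^*=\mathbb E\big(\|[f^*_\sigma(Y_\sigma)]_m\|-\Lambda\big)_+^2\le\mathbb E(\|\varepsilon_m\|-\Lambda)_+^2 . \tag{7}
$$
The right side tends to zero as $\Lambda\to\infty$. $\square$

**Proof of Corollary 2.** We may assume $\tilde c_{\rm skip}\ne0$. Then
$$
\widehat X_{1,m}-X_{1,m}=\tilde c_{\rm skip}\sigma\,(\varepsilon_m-W'u_{\sigma,m}-b'),
$$
where
$$
W'=-\frac{\tilde c_{\rm out}W_\sigma}{\tilde c_{\rm skip}\sigma},\qquad b'=\frac{(1-\tilde c_{\rm skip})X_{1,m}-\tilde c_{\rm out}b_\sigma}{\tilde c_{\rm skip}\sigma}.
$$
Conditionally on $X_1$, the head $(W',b')$ is fixed and $\varepsilon_m$ is standard Gaussian. Apply $D(W',b')\ge d_p-k+\kappa_k$ and average over $X_1$. $\square$

**Proof of Theorem 3.** We show that the signed distance is close to a quadratic function, up to a constant that the gain can remove.

Use the coordinates of Appendix A.1, and let $s_\alpha$ be the signed distance for the head $(\alpha W,b)$. Its mean is continuous in $\alpha$. It tends to $\mathbb E\|x\|>0$ as $\alpha\to0$, and to $-\infty$ as $\alpha\to\infty$. Hence $\mathbb Es_{\alpha_0}=0$ for some $\alpha_0>0$. The Poincaré inequality gives
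$$
D_*\le\mathbb Es_{\alpha_0}^2=\operatorname{Var}s_{\alpha_0}\le1 .
$$
Also $D_*\ge\kappa_k>2/9$.

Consider any $\alpha$ with $\mathbb Es_\alpha^2\le1$, and write $s=s_\alpha$ and $n=\nabla s$. By Lemma 1,
$$
\big\|Qx-\|Qx\|n\big\|^2=\|Qx-Tn\|^2+(\|Qx\|-T)^2\le\tfrac5{16}s^2 .
$$
Since $x\mapsto\|Qx\|$ is $1$-Lipschitz,
$$
\mathbb E(\|Qx\|-S)^2=2S(S-\mathbb E\|Qx\|)\le2\operatorname{Var}\|Qx\|\le2 .
$$
Together these give $\|n-Qx/S\|_{L^2}\le(\sqrt5/4+\sqrt2)/S<2/S$.

The function $P(x)=x^\top Qx/(2S)$ has gradient $Qx/S$ and variance
$$
\operatorname{Var}P=\frac{2\operatorname{tr}Q^2+4\|Q\mu\|^2}{4S^2}=\frac{1+\nu^2}2 .
$$
Applying the Poincaré inequality to $s-P$ yields
$$
\left|\sqrt{\operatorname{Var}s_\alpha}-\sqrt{(1+\nu^2)/2}\right|\le2/S .
$$
Taking $\alpha=\alpha_0$ gives the required upper bound on $\sqrt{D_*}$. For the lower bound, the infimum defining $D_*$ can be restricted to gains with $\mathbb Es_\alpha^2\le1$, and $\mathbb Es_\alpha^2\ge\operatorname{Var}s_\alpha$. $\square$

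### A.3 Sampling

**Proof of Theorem 4.** Write $K=K(W,b)$.

*(a)* Define
$$
\omega(\sigma)=\sup_{\sigma'\ge\sigma}\big(\|W_{\sigma'}-W\|_{\rm op}+\|b_{\sigma'}-b\|\big).
$$
By Assumption 1, $\omega$ is bounded and nonincreasing on $[\sigma_*,\infty)$, and tends to zero. Summing (3) gives
$$
Y_m^{(J)}=\sigma_0G_m-\sum_{j<J}(\sigma_j-\sigma_{j+1})(W_{\sigma_j}u_j+b_{\sigma_j})
$$
for some unit vectors $u_j$. Replacing every head by $(W,b)$ changes the sum by at most $\int_{\sigma_*}^{\sigma_0}\omega(\sigma)\,d\sigma=o(\sigma_0)$. By convexity, the new sum equals $(\sigma_0-\sigma_*)v$ for some $v\in K$. Since $K$ is bounded, the first claim follows.

The patches $G_m$ are independent, and $K$ is closed. With probability $1-(1-\delta)^M$, some patch has positive distance from $K$, and then $\|Y^{(J)}\|\to\infty$. For every fixed $C$, we therefore have
$$
\liminf\operatorname{TV}(Y^{(J)},Y_{\sigma_*})\ge1-(1-\delta)^M-\mathbb P(\|Y_{\sigma_*}\|>C).
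$$
Let $C\to\infty$.

For (b) and (c), if $W$ has rank below $d_p$, then $K$ has measure zero and $\delta=1$. We may thus assume that $k=d_p$ and $W$ is invertible.

*(b)* The sets $\mathcal E(W_\sigma,b_\sigma)$ and $\mathcal E(W,b)$ are within Hausdorff distance $\omega(\sigma)$. Hence $\sqrt{D(W,b)}\le\sqrt{\mathcal R_\sigma}+\omega(\sigma)$, and so $D(W,b)\le R$. Apply Lemma 4.

*(c)* For large $\sigma$, the matrix $W_\sigma$ is invertible. Put $u=u_{\sigma,m}(Y_\sigma)$ and $e=\varepsilon_m-W_\sigma u-b_\sigma$. The least-squares normal equations give $\mathbb E[eu^\top]=0$. Therefore
$$
\mathbb E\|W_\sigma^{-1}(\varepsilon_m-b_\sigma)\|^2=\mathbb E\|u+W_\sigma^{-1}e\|^2=1+\mathbb E\|W_\sigma^{-1}e\|^2\ge1 .
$$
Letting $\sigma\to\infty$ shows that $Z=\|W^{-1}(G_m-b)\|^2$ has mean at least $1$. By Lemma 3, $\delta=\mathbb P(Z>1)\ge1/60$.

*(d)* Set $a=\sqrt{R_0-1/2}$ and $\Lambda=\sqrt{d_p}+a$. Use the head $(\Lambda I,0)$ at all noise levels, with $u_{\sigma,m}(y)=y_m/\|y_m\|$ and any unit vector when $y_m=0$. Dominated convergence gives $R=\mathbb E(\|G_m\|-\Lambda)^2$.

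As $d_p\to\infty$, the variable $\|G_m\|-\sqrt{d_p}$ converges in law to $\mathcal N(0,1/2)$. Its first two moments converge as well, by Gaussian concentration. Thus $R\to a^2+1/2=R_0$, and
$$
\delta\to\mathbb P\big(\mathcal N(0,1/2)>a\big)\le e^{-a^2}=e^{1/2-R_0}.
$$

For this network,
$$
\|Y_m^{(j+1)}\|=\big|\|Y_m^{(j)}\|-\Lambda(\sigma_j-\sigma_{j+1})\big|.
$$
If $\|Y_m^{(j)}\|\le\Lambda\sigma_j$ and $\sigma_j\le2\sigma_{j+1}$, the right side is at most $\Lambda\sigma_{j+1}$. By induction, $G_m\in K$ implies $\|Y_m^{(J)}\|\le\Lambda\sigma_*$. $\square$

**Proof of Theorem 5.** Use the projected Bayes predictor from (7), with radius $\Lambda_\sigma=\sqrt{d_p}+a+2B/\sigma$. Its head satisfies Assumption 1. By (7) and concentration, its excess risk is at most
$$
\int_0^\infty2r\,e^{-(a+r)^2/2}\,dr\le2e^{-a^2/2}.
$$

Write $f_\sigma^*(y)=(y-\hat x_\sigma(y))/\sigma$, where $\hat x_\sigma$ is the posterior mean of $X_1$. Every patch of $\hat x_\sigma$ has norm at most $B$. The Bayes trajectory satisfies
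$$
Y^{(j+1)}-\sigma_{j+1}G=\frac{\sigma_{j+1}}{\sigma_j}\big(Y^{(j)}-\sigma_jG\big)+\Big(1-\frac{\sigma_{j+1}}{\sigma_j}\Big)\hat x_{\sigma_j}(Y^{(j)}).
$$
Induction gives $\|Y_m^{(j)}-\sigma_jG_m\|\le B$, and hence
$$
\|[f^*_{\sigma_j}(Y^{(j)})]_m\|\le\|G_m\|+2B/\sigma_j .
$$
If $\|G_m\|\le\sqrt{d_p}+a$ for every $m$, the projection is never active and the two trajectories coincide. A union bound shows that this event has probability at least $1-Me^{-a^2/2}$. $\square$

## B Related literature

**Bottlenecks and model width.** Kang et al. (2026) and Kim (2026) derive floors from noise discarded by a linear input map. Zheng et al. (2025, Theorem 1) derive one from the output subspace. Their unrestricted model class contains the optimal predictor once the width reaches the token dimension. Endo and Kobayashi (2026) give a related width requirement through the rank and size of the Jacobian, and Liang et al. (2026) study the width of the residual stream experimentally. These bounds give no floor at $d_h=d_p$. Theorem 1 supplies one, and strengthens the output-rank bound for normalized noise predictors at every smaller width.

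**Affine input recovery.** Kang et al. (2026, Theorem 5) assume that the noisy patch is an affine function of the final representation, which includes the normalization. A normalized representation is bounded and the noisy patch is not, so this assumption can hold only approximately. Our results show that the approximation error is unavoidable at $k=d_p$, where it dominates the denoising error at high noise.

**Geometry of normalization.** Brody et al. (2023) decompose LayerNorm into projection and scaling. Riechers (2024) describes its ellipsoidal image and the effect of the stabilizer. Linearizing normalization with a large constant coordinate is a familiar device, and Gan et al. (2025) observe large, low-variance activations in fixed channels of diffusion Transformers. We take this geometry as known and determine its cost for denoising and sampling.

**Gaussian measure near ellipsoids.** Kane (2011) proves a dimension-free bound on the Gaussian surface area of quadratic threshold sets. Zhilova (2026, Theorem 7.3) bounds the Gaussian mass within distance $t$ of any ellipsoid's boundary by a universal multiple of $t$. This is the closest mathematical result, and it already implies $\inf_k\kappa_k>0$. Lemma 2 uses a different argument to obtain a constant within a factor $1.6$ of optimal. Lemma 4 addresses a different quantity: it bounds the mass outside the ellipsoid from below in terms of the mean squared distance, with the optimal leading exponent. Laurent and Massart (2000) give the classical upper bounds for tails of centered quadratic forms.

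**Proof ingredients.** The multiplier in Lemma 1 is the standard trust-region construction (Moré and Sorensen, 1983). The comparison of means in that lemma is of the type studied by Shisha and Mond (1967). Lemma 3 is a known fourth-moment argument; see He et al. (2008). The change of measure in Lemma 4 follows the usual method for large-deviation lower bounds. Salimans and Ho (2022) note that converting a noise prediction into an image amplifies its error at high noise. Theorem 4 identifies a setting in which further sampling steps cannot repair that error.
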